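# The improvement function and the cost of scalarization in multiobjective nonsmooth optimization with inexact values

Claude

*Autonomous unpublished manuscript*

**Abstract:** I ask which scalarizations can be minimized cheaply when subgradients are exact but the objective values carry errors that do not vanish. The objectives are convex and Lipschitz on a convex body in $R^n$, and cost means the number of oracle calls. The scalarizations are the continuous, quasiconvex, increasing functions of the changes in the objectives that forbid any objective from exceeding its initial value. Firstly, if all objectives have the same error, the improvement function can be minimized to accuracy $\varepsilon$ with $O(n\log(1/\varepsilon))$ calls. Every such scalarization that is not an increasing transform of it needs $\Omega(\varepsilon^{-1/2})$ deterministic calls, already in the plane. The classification extends to every nonzero subspace of errors. Secondly, the exponent $1/2$ is sharp. Thirdly, under arbitrary errors, a cutting-plane method with a moving center finds an $\varepsilon$-weak Pareto point, no worse than the starting point in any of the $h$ objectives, with $O((n\log\log(1/\varepsilon)+h)\log(1/\varepsilon))$ calls. For pseudoconvex objectives it uses $O(n\log^2(1/\varepsilon))$ calls.

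**Keywords:** multiobjective nonsmooth optimization; improvement function; scalarization; inexact oracle; cutting-plane method; oracle complexity

**Mathematics Subject Classification:** 90C29, 90C25, 90C26, 90C60

## List of symbols

| Symbol | Meaning |
|---|---|
| $F=(f_1,\dots,f_h)$, $c$ | objectives and constraint function |
| $\Delta(x)$ | $F(x)-F(x^0)$, where $x^0$ is the starting point |
| $a\le b$, $a<b$ | inequalities that hold in every coordinate |
| $\mathbf 1$, $\mathbf 1_j$ | all-ones vector and $j$th unit vector of $R^h$ |
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert$ | Euclidean norm on $R^n$ and maximum norm on $R^h$ |
| $f^\circ$, $\partial f$ | Clarke directional derivative and subdifferential |

## 1. Introduction

A multiobjective problem in engineering or economics often comes with a decision $x^0$ that is already in use. One then wants a weak Pareto point at which no objective is worse than at $x^0$. The classical approach is to minimize a scalarization chosen to guarantee this [1]. The alternative is to descend on the improvement function, whose reference point moves with the iterates [2, 3].

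Bundle methods can work with errors that do not vanish [4], and Li [5] combines such an oracle with the improvement function. Two details of that paper suggest the present one. In its oracle [5, (3.3)], all functions have *the same* error at a given point. Its descent test reads the value of the constraint and no value of an objective. Is the improvement function merely convenient for this oracle, or does the oracle single it out? And what remains possible if the objective values cannot be trusted at all?

With exact information, Vieira and Lisboa [6] reach Pareto points no worse than the starting point by cutting planes. For one convex objective, accuracy certificates make values unnecessary [7]. For several smooth objectives, De Santis, Eichfelder and Porcelli [8] drive a criticality measure to zero at the rate $O(k^{-1/2})$ without values, but do not guarantee that the starting point is improved. Gupta et al. [9] use only gradient directions. They show that the Nash and Kalai–Smorodinsky solutions cannot be identified from these, and they prove asymptotic convergence of another method for smooth strongly convex objectives.

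The minimizers of the improvement function and of its weighted versions are known in bargaining theory as the egalitarian and proportional solutions. Kalai [10] characterized them axiomatically, in particular by their behavior when the reference point moves. Invariance under common changes of utility is also a classical theme of social choice [11]. These results concern axioms, and I know of no counterpart for oracle complexity.

In this paper subgradients are exact, and the vector of errors in the objective values lies in a subspace $E\neq\{0\}$. For convex objectives on a convex body, I classify the scalarizations defined in Section 3.1. Their cost is logarithmic if $E$ is spanned by a nonnegative vector and the scalarization is, up to an increasing transform, the improvement function with the corresponding weights. In every other case it is at least of order $\varepsilon^{-1/2}$ for deterministic methods and $\varepsilon^{-1/4}$ for randomized ones. I then show that a method with a moving center has polylogarithmic cost for every $E$, even for pseudoconvex objectives.

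Section 2 fixes the setting. Section 3 describes the oracle, the scalarizations and the algorithm. The complexity bounds are proved in Section 4 and discussed in Section 5.

## 2. Preliminaries

The problem is

$$\min\ \{f_1(x),\dots,f_h(x)\}\quad\text{s.t.}\quad x\in S=\{x\in X\mid c(x)\le0\}. \tag{2.1}$$

Here $X\subset R^n$ is a known compact convex set with nonempty interior and diameter at most $D$. The functions $f_i,c:R^n\to R$ are locally Lipschitz, and their subgradients at points of $X$ have norm at most $L$. The numbers $L,D$ and a point $x^0\in S$ are given. The constraint may be absent, in which case $S=X$ and all terms involving $c$ are dropped. For an accuracy $0<\varepsilon\le LD/2$, put

$$\beta=\frac{\varepsilon}{2LD}\le\frac14,\qquad \ell=\log_2\frac1\beta\ge2 .$$

A locally Lipschitz $f$ is *$f^\circ$-pseudoconvex* if $f(w)<f(y)$ implies $f^\circ(y;w-y)<0$. Convex functions have this property. It gives

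$$f(w)<f(y),\quad g\in\partial f(y)\quad\Longrightarrow\quad\langle g,y-w\rangle>0. \tag{2.2}$$

Two known facts are used.

(i) If $W\ge0$ is log-concave with $0<\int W<\infty$, every closed half-space containing its centroid carries at least one third of $\int W$. This is Grünbaum's inequality in the form [12, Lemma 5.12], with the constant rounded down.

(ii) Deterministic minimization of one Lipschitz convex function on $X$ with an exact oracle needs $\Omega(n\ell)$ calls once $\varepsilon$ is sufficiently small [13]. Taking $f_1=\dots=f_h$ transfers this bound to every task below.

## 3. Model construction and a value-free cutting-plane algorithm

### 3.1. Available information and safe scalarizations

The improvement function is

$$H(x,y)=\max\{f_1(x)-f_1(y),\dots,f_h(x)-f_h(y),\ c(x)\}.$$

One oracle call at $x\in X$ returns subgradients $g_i(x)\in\partial f_i(x)$ and $g_0(x)\in\partial c(x)$, and values $\tilde F(x)$, $\tilde c(x)$ with

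$$\tilde F(x)-F(x)\in E,\qquad \|\tilde F(x)-F(x)\|\le\bar\sigma,\qquad|\tilde c(x)-c(x)|\le\sigma_c . \tag{3.1}$$

The linear subspace $E\subset R^h$ and the bound $\sigma_c$ are known. The common errors of [5] correspond to $E=R\mathbf 1$, and unrelated errors to $E=R^h$. No algorithm below uses $\bar\sigma$, while the lower bounds hold even if $\bar\sigma$ is known.

Call $s:R^h\to R\cup\{+\infty\}$ a *safe scalarization* if it is finite exactly on $\{a\le0\}$, is continuous and quasiconvex on that set, and satisfies $s(a)<s(b)$ whenever $a<b\le0$. By continuity, $s$ is nondecreasing. For a problem without the constraint $c$, the scalarized problem is

$$s^*=\min_{x\in X}s(\Delta(x)). \tag{3.2}$$

Its solutions are weak Pareto points with $F(x)\le F(x^0)$. Examples, each restricted to $a\le0$, are:

- the Chebyshev functions $\max_i w_ia_i$ with $w>0$;
- Benson's sum $\sum_ia_i$;
- the constraint method $s(a)=a_1$;
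- the Nash product $s(a)=-\prod_i(-a_i)$.

A point $x\in X$ is an *$\varepsilon$-minimizer* if

$$s(\Delta(x)-\varepsilon\mathbf 1)\le s^*. \tag{3.3}$$

Accuracy is thus measured in the units of the objectives, and is unaffected by increasing transformations of $s$. For $s(a)=\max_ia_i$, condition (3.3) reads $H(x,x^0)\le\min_XH(\cdot,x^0)+\varepsilon$.

For a vector $e$ with at least one positive entry, define

$$m_e(a)=\max_{i:\,e_i>0}\ a_i/e_i .$$

Say that $s$ *factors through* $m_e$ if $s(a)=s(a')$ for all $a,a'\le0$ with $m_e(a)=m_e(a')$. The pair $(s,E)$ is *matched* if $E=Re$ for some nonzero $e\ge0$ and $s$ factors through $m_e$.

### 3.2. Localization model and step finding

The algorithm keeps a center $\hat x\in S$, a convex set $P\subset X$, and concave functions $U_i(w)$ that bound the gains $f_i(\hat x)-f_i(w)$ from above. They define the log-concave weight

$$W(w)=\prod_{i=1}^h\max\{U_i(w),0\}^p\quad(w\in P),\qquad W(w)=0\quad(w\notin P). \tag{3.4}$$

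The search direction is $d=z-\hat x$, where $z$ is the centroid of $W$. For a step $t\in(0,1]$, put $y=\hat x+td$.

- The index $i\ge1$ *blocks* $t$ if $\langle g_i(y),d\rangle>0$.
- The index $0$ *blocks* $t$ if $\langle g_0(y),d\rangle>0$ and $\tilde c(y)>-\sigma_c$.

A step that no index blocks is *free*. As in [5], the only function value examined is that of the constraint.

A free step gives a new center, and a nearby blocked step gives a cut through $z$. If the two steps are very close, the cut removes a half-space. For convex objectives, a coarser pair of steps still allows the weight on that half-space to be halved. Reweighting in place of removal goes back to probabilistic bisection [14]. Line searches toward an auxiliary point are familiar in scalar first-order methods [15].

### 3.3. A value-free cutting-plane algorithm

There are two modes. Mode P, for pseudoconvex data, has $\kappa=p=0$. Mode C, for convex data, has $\kappa=1/\ell$ and $p=1/\log_2\ell$, so that $\kappa^p=1/2$.

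**A Value-Free Cutting-Plane Algorithm (VCPA):**

**Step 0 (Initialization)** Put $\hat x=x^0$, $P=X$, $U_i\equiv LD$ and $\Phi^0=\int W$.

**Step 1 (Stopping Test)** If $\int W<\beta^{n+ph}\Phi^0$, return $\bar x=\hat x$. Otherwise compute $z$ and $d$.

**Step 2 (Step Finding)** Apply the first case that holds.

- If $1$ is free, put $t^-=t^+=1$ and $i=1$.
- If $\beta$ is blocked, put $t^-=0$ and $t^+=\beta$.
- Otherwise start from $t^-=\beta$, $t^+=1$. While $t^+-t^->\max\{\beta,\kappa t^+\}$, test $\sqrt{t^-t^+}$, and let it replace $t^-$ if it is free and $t^+$ if it is blocked.

In the last two cases, let $i$ be an index that blocks $t^+$. In all cases put $y^\pm=\hat x+t^\pm d$ and $g=g_i(y^+)$.

**Step 3 (Model Update)** If $i=0$ or $t^+-t^-\le\beta$, replace $P$ by $\{w\in P\mid\langle g,z-w\rangle>0\}$. Otherwise replace $U_i$ by

$$w\mapsto\min\{U_i(w),\ \kappa U_i(w)+(1-\kappa)\langle g,z-w\rangle\}. \tag{3.5}$$

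**Step 4 (Loop)** Put $\hat x=y^-$ and return to Step 1.

The update (3.5) never occurs in mode P, so that mode uses only the directions of the subgradients.

## 4. Complexity analysis

I first treat the scalarized problem (3.2), and then VCPA. The first lemma is a version of the accuracy certificates of [7].

**Lemma 4.1.** *Suppose a procedure assigns to any $z\in X$ a vector $G(z)$ with $|G(z)|\le M$, and let $0<\delta\le MD$. With $O(n\log(2MD/\delta))$ uses of it, one can find points $z^k\in X$ and weights $\alpha_k\ge0$ of sum one such that*

$$\sum_k\alpha_k\langle G(z^k),z^k-w\rangle\le\delta\qquad\text{for all }w\in X .$$

*Proof.* Put $P^0=X$. Let $z^k$ be the centroid of $P^k$, and let $P^{k+1}=\{w\in P^k\mid\langle G(z^k),z^k-w\rangle>0\}$. Each step multiplies the volume by at most $2/3$. Stop when it falls below $(\delta/(MD))^n\operatorname{vol}X$. If some $w\in X$ satisfied $\min_k\langle G(z^k),z^k-w\rangle>\delta$, the last set would contain $w+\frac{\delta}{MD}(X-w)$, whose volume is too large. The minimax theorem now gives the weights. □

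**Lemma 4.2.** *Let $s$ be safe, let $E\ne\{0\}$, and suppose $(s,E)$ is not matched. Then there are $e\in E$, $a<0$, indices $i\ne j$ and $\rho>0$ such that*

$$e_i>0,\qquad a_i/e_i=m_e(a),\qquad s(a-\rho\mathbf 1_j)<s(a).$$

*Proof.* First, there is $e\in E$ with a positive entry such that $s$ does not factor through $m_e$. If $E$ is spanned by a nonnegative vector, this is the hypothesis. Otherwise $E$ contains a vector $e'$ with entries of both signs; when $\dim E\ge2$, any nonzero vector of $E$ with coordinate sum zero will do. The functions $m_{e'}$ and $m_{-e'}$ depend on disjoint sets of coordinates. If $s$ factored through both, it would be constant on $\{a\le0\}$. So one of $\pm e'$ serves as $e$.

Suppose no $a,i,j,\rho$ exist for this $e$. Take $a,a'<0$ with $m_e(a)=m_e(a')$, and let $\bar a$ be their coordinatewise maximum. If $i$ attains $m_e(a)$, then $\bar a_i=a_i$, and $i$ attains $m_e$ at every point between $a$ and $\bar a$. Lowering the other coordinates one at a time gives $s(\bar a)=s(a)$. Likewise $s(\bar a)=s(a')$.

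For general $a,a'\le0$ with $m_e(a)=m_e(a')$, apply this to $a-r\bar e$ and $a'-r\bar e$, where $\bar e_l=e_l$ if $e_l>0$ and $\bar e_l=1$ otherwise. Letting $r\downarrow0$ shows that $s$ factors through $m_e$, a contradiction. □

**Theorem 4.1.** *Let $s$ be a safe scalarization and $E\neq\{0\}$. Consider (3.2) with convex objectives and the oracle (3.1).*

*(i) Suppose $(s,E)$ is matched, with $E=Re$, $e\ge0$ and $\|e\|=1$. Let $e_{\min}$ be the smallest positive entry of $e$. Then a deterministic method finds an $\varepsilon$-minimizer with $O(n\log(LD/(e_{\min}\varepsilon)))$ calls, however large $\bar\sigma$ is.*

*(ii) Suppose $(s,E)$ is not matched, and let $X=[0,1]^2$. There are $L,C>0$, depending only on $s$ and $E$, such that the following holds for every $\bar\sigma>0$ and all sufficiently small $\varepsilon$. A deterministic method that always finds an $\varepsilon$-minimizer makes at least $C\varepsilon^{-1/2}$ calls in the worst case. A randomized method that succeeds with probability at least $2/3$ on every instance makes at least $C\varepsilon^{-1/4}$ calls in the worst case.*

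*Proof.* (i) Let $x^*$ solve (3.2), and put $m(x)=m_e(\Delta(x))$. At a point $z$ we observe $\tilde F(z)-\tilde F(x^0)=\Delta(z)+re$ with $r$ unknown. This determines $\Delta_j(z)$ whenever $e_j=0$. It also determines an index attaining $m(z)$, since all the ratios are shifted by the same $r$.

If $\Delta_j(z)>\varepsilon$ for some $j$ with $e_j=0$, put $G(z)=g_j(z)$. Then $\langle G(z),z-x^*\rangle>\varepsilon$. Otherwise call $z$ *productive* and put $G(z)=g_i(z)/e_i$, where $i$ attains $m(z)$. Then $\langle G(z),z-x^*\rangle\ge m(z)-m(x^*)$.

Apply Lemma 4.1 with $M=L/e_{\min}$ and $\delta=\varepsilon$. At $w=x^*$ it gives

$$\sum_k\alpha_k\big(\langle G(z^k),z^k-x^*\rangle-\varepsilon\big)\le0 .$$

Hence the productive points have positive total weight. By convexity, their normalized weighted average $\bar x$ satisfies $m(\bar x)\le m(x^*)+\varepsilon$, and $\Delta_j(\bar x)\le\varepsilon$ whenever $e_j=0$.

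Put $a=\Delta(\bar x)-\varepsilon\mathbf 1$. Since $e\le\mathbf 1$, we have $m_e(a)\le m(x^*)\le0$, and therefore $a\le0$. The vector $\Delta(x^*)-(m(x^*)-m_e(a))e$ lies below $\Delta(x^*)$ and has the same value of $m_e$ as $a$. Thus $s(a)\le s^*$.

(ii) The proof finds a shift along $E$ of size $O(\sqrt\varepsilon)$ that changes all $\varepsilon$-minimizers, and then hides this shift from the oracle.

*A shift that changes the answer.* Take $e,a,i,j,\rho$ from Lemma 4.2 and define

$$\Gamma(t)=a-t\rho\mathbf 1_j+\mu t^2\mathbf 1,$$

with $\mu>0$ so small that $s(\Gamma(1))<s(a)$. Put $\tau^*=-a_i/e_i$. For $0\le\tau<\tau^*$ we have $a+\tau e<0$. For these $\tau$ let

$$v(\tau)=\min_{0\le t\le1}s(\Gamma(t)+\tau e),\qquad T(\tau)=\{t\in[0,1]\mid s(\Gamma(t)+\tau e-\varepsilon\mathbf 1)\le v(\tau)\}.$$

I claim that

$$\operatorname{diam}T(\tau)\le2\sqrt{\varepsilon/\mu}. \tag{4.1}$$

Let $t,t'\in T(\tau)$ and $a'=\frac12(\Gamma(t)+\Gamma(t'))+\tau e-\varepsilon\mathbf 1$. Quasiconvexity gives $s(a')\le v(\tau)$. Moreover,

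$$\Gamma\Big(\frac{t+t'}2\Big)+\tau e=a'+\Big(\varepsilon-\frac{\mu(t-t')^2}4\Big)\mathbf 1 .$$

If the coefficient of $\mathbf 1$ were negative, $s$ would be smaller than $v(\tau)$ at this point. This proves (4.1).

As $(t,\varepsilon)\to0$, we have $s(\Gamma(t)-\varepsilon\mathbf 1)\to s(a)>v(0)$. So there is $r\in(0,1)$ with $T(0)\subset(r,1]$ for all small $\varepsilon$. Fix $\tau_1\in(0,\tau^*)$ with $(\tau^*-\tau_1)e_i\le\mu r^2/8$, and let $\varepsilon\le\mu r^2/8$. If $t\in T(\tau_1)$, the $i$th coordinate of $\Gamma(t)+\tau_1e-\varepsilon\mathbf 1$ is nonpositive. This gives $\mu t^2\le\mu r^2/4$, so $T(\tau_1)\subset[0,r/2]$.

Put $K=\lceil\frac r4\sqrt{\mu/\varepsilon}\,\rceil$ and $\delta=\tau_1/K=O(\sqrt\varepsilon)$. If there were points $t_k\in T(k\delta)\cap T((k+1)\delta)$ for all $0\le k<K$, then (4.1) would give

$$r/2<t_0-t_{K-1}\le2(K-1)\sqrt{\varepsilon/\mu}<r/2 .$$

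Hence we can fix $\tau\in[0,\tau_1-\delta]$ with

$$T(\tau)\cap T(\tau+\delta)=\emptyset. \tag{4.2}$$

*The instances.* Put $b=-(a+\tau e)$. Since $\tau\le\tau_1<\tau^*$, the entries of $b$ are at least some $b_0>0$ independent of $\varepsilon$. Put $\omega=2b_0/\|e\|$. Consider functions $\psi:R\to R$ such that

$$\psi(0)=\psi'(0)=0,\qquad\psi'\ge0,\qquad\psi'\text{ is }\omega\text{-Lipschitz},\qquad\psi(1)\in\{0,\delta\}.$$

For each of them define

$$F^\psi(t,u)=\Gamma(t)+u^2b-\psi(u)e,\qquad x^0=(0,1).$$

Each derivative $2ub_l-\psi'(u)e_l$ is nondecreasing in $u$ and vanishes at $u=0$. So the objectives are convex, and they are nondecreasing in $u$ on $X$. Their gradients on $X$ are bounded independently of $\varepsilon$. Also,

$$\Delta(t,u)\ge\Delta(t,0)=\Gamma(t)+(\tau+\psi(1))e .$$

Therefore $s^*=v(\tau+\psi(1))$, and every $\varepsilon$-minimizer $(t,u)$ has $t\in T(\tau+\psi(1))$. By (4.2), the instances $F^0$ and $F^\psi$ have no common $\varepsilon$-minimizer when $\psi(1)=\delta$.

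Let the oracle for $F^\psi$ return the true gradients and the values $F^0(t,u)$. Its error is $\psi(u)e\in E$, of norm at most $\delta\|e\|$, which is at most $\bar\sigma$ for small $\varepsilon$. Wherever $\psi'(u)=0$, its answer equals that of the oracle for $F^0$. It remains to choose $\psi$, by the fooling-function argument of numerical integration [16].

*Deterministic methods.* Suppose a method makes $N$ calls on $F^0$. Let $Z$ consist of $0$, $1$ and the $u$-coordinates of these calls. Then $\int_0^1\operatorname{dist}(u,Z)\,du\ge1/(4(N+1))$. If $N+1\le\omega/(4\delta)$, we can take $\psi'=\alpha\operatorname{dist}(\cdot,Z)$ with $\alpha\le\omega$ and $\psi(1)=\delta$. The method returns the same point on $F^0$ and $F^\psi$, so it fails on one of them. Hence $N+1>\omega/(4\delta)=\Omega(\varepsilon^{-1/2})$.

*Randomized methods.* Divide $[0,1]$ into $J=\lfloor\sqrt{\omega/(4\delta)}\rfloor$ equal intervals, and run a method with at most $N$ calls on $F^0$. For some interval, the probability that a call has its $u$-coordinate in the interior is at most $N/J$. Let $\psi'$ be the tent function on that interval with slopes $\pm4\delta J^2$, so that $\psi(1)=\delta$. With the same random choices, the runs on $F^0$ and $F^\psi$ coincide with probability at least $1-N/J$. The two success probabilities therefore sum to at most $1+N/J$. Hence $N\ge J/3=\Omega(\varepsilon^{-1/4})$. □

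For $h\ge2$, the Nash product is matched with no $E$, because it is strictly increasing in every coordinate on $\{a<0\}$. The next theorem therefore shows that the exponent $1/2$ in (ii) cannot be increased. Its proof uses the observation that a gradient evaluated at a slightly wrong point causes only a second-order error, as in [17].

**Theorem 4.2.** *For convex objectives and $s(a)=-\prod_i(-a_i)$, a deterministic method that reads no values finds an $\varepsilon$-minimizer of (3.2) with $O(nh\beta^{-1/2}\log^2(h/\beta))$ calls.*

*Proof.* Put

$$u_i=\frac\varepsilon2-\Delta_i,\qquad\Lambda=\sum_i\ln u_i,\qquad\xi=\sqrt{\beta/8}\le\frac12,\qquad\nu=\frac{\xi}{4h}.$$

I construct a procedure for Lemma 4.1. Given $z\in X$, put $d=z-x^0$ and $\phi_i(t)=u_i(x^0+td)$. The function $\phi_i$ is concave. The oracle supplies the supergradient $\phi_i'(t)=-\langle g_i(x^0+td),d\rangle$, of modulus at most $LD$. By concavity,

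$$A_i(t):=\phi_i(t)-(t+\beta)\phi_i'(t)\ge\phi_i(0)-\beta LD=0 .$$

Call the oracle at the $O(\ell/\nu)$ steps $t_k=\beta(1+\nu)^k-\beta$ that lie in $[0,1]$. Let $q_i$ be the continuous function on $[0,1]$ with $q_i(0)=\varepsilon/2$ and slope $\phi_i'(t_k)$ between $t_k$ and $t_{k+1}$. For $t\in[t_k,t_{k+1}]\cap[0,1]$, the increment of $q_i-\phi_i$ from $t_k$ to $t$ is nonnegative and at most

$$(t-t_k)\big(\phi_i'(t_k)-\phi_i'(t)\big)\le\nu(t_k+\beta)\big(\phi_i'(t_k)-\phi_i'(t)\big)\le\nu\big(A_i(t)-A_i(t_k)\big).$$

Summation gives $0\le q_i-\phi_i\le\nu A_i$ on $[0,1]$.

Call $t$ *good* if all $q_i(t)>0$ and $\sum_i\phi_i'(t)/q_i(t)>0$. One call decides this. At a good $t$, both $\sum_iA_i(t)/q_i(t)$ and $\sum_i\phi_i(0)/q_i(t)$ are at most $\sum_i\phi_i(t)/q_i(t)\le h$. Their terms are nonnegative, so

$$q_i(t)-\phi_i(t)\le\nu h\,q_i(t),\qquad q_i(t)\ge\frac{\varepsilon}{2h}. \tag{4.3}$$

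These inequalities also hold at $t=0$.

If $1$ is good, select $t=1$. Otherwise bisection gives $t^-<t^+\le t^-+\nu\beta$, where $t^-$ is zero or good and $t^+$ is not good. Select $t=t^+$. Between $t^-$ and $t^+$, each of $q_i$ and $\phi_i$ changes by at most $\nu\varepsilon/2\le\nu hq_i(t^-)$. Since $\nu h\le1/8$, in both cases (4.3) gives, at the selected $t$,

$$q_i(t)\ge\frac{\varepsilon}{4h},\qquad r_i:=\frac{\phi_i(t)}{q_i(t)}\in[1-\xi,1].$$

Put $y=x^0+td$ and $G(z)=\sum_ig_i(y)/q_i(t)$. Then $|G(z)|\le4h^2L/\varepsilon$. Also $\langle G(z),z-y\rangle\ge0$, because either $y=z$, or $t$ fails to be good although all $q_i(t)>0$.

Let $x^*$ solve (3.2), so that all $u_i(x^*)>0$. Use in turn the inequality $\ln r\le r-1$, the subgradient inequality, and $r-1\le\ln r+(1-r)^2$ on $[1/2,1]$:

$$\begin{aligned}\Lambda(x^*)&\le\sum_i\Big(\ln q_i(t)+\frac{u_i(x^*)}{q_i(t)}-1\Big)\\&\le\sum_i\big(\ln q_i(t)+r_i-1\big)+\langle G(z),y-x^*\rangle\\&\le\Lambda(y)+h\xi^2+\langle G(z),z-x^*\rangle .\end{aligned}$$

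Apply Lemma 4.1 with $\delta=h\xi^2$. This takes $O(n\log(h/\beta))$ uses of the procedure, each with $O(h\ell\beta^{-1/2})$ calls. Let $y^k$ be the point selected for $z^k$, and put $\bar x=\sum_k\alpha_ky^k$. Concavity of $\Lambda$ gives $\Lambda(x^*)\le\Lambda(\bar x)+h\beta/4$. Finally, $0<u_i(\bar x)\le2LD$ and $\ln(1+\beta/2)\ge\beta/4$, so

$$\prod_i\big(\varepsilon-\Delta_i(\bar x)\big)\ge(1+\beta/2)^h\prod_iu_i(\bar x)\ge\prod_iu_i(x^*)\ge\prod_i\big(-\Delta_i(x^*)\big).$$

This is (3.3). □

I now turn to VCPA, and allow the constraint again.

**Theorem 4.3.** *Run VCPA in mode P if all $f_i$ and $c$ are $f^\circ$-pseudoconvex, or in mode C if they are convex. Whatever $E$ and $\bar\sigma$ are, every center is feasible and no objective increases from one center to the next. The returned point satisfies*

$$\max\{f_1(w)-f_1(\bar x),\dots,f_h(w)-f_h(\bar x),\ c(w)+2\sigma_c\}\ge-\varepsilon\qquad\text{for all }w\in X. \tag{4.4}$$

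*The number of calls is $O(n\ell^2)$ in mode P and $O((n\log\ell+h)\ell)$ in mode C.*

*Proof.* Let $t$ be free and $y=\hat x+td$. If $f_i(\hat x)<f_i(y)$, then (2.2) gives $\langle g_i(y),d\rangle>0$, which is excluded. For the constraint, either the same argument gives $c(y)\le c(\hat x)\le0$, or $\tilde c(y)\le-\sigma_c$ gives $c(y)\le0$. This proves the first assertion.

I next show that two properties hold whenever Step 1 is reached.

(a) $U_i(w)\ge f_i(\hat x)-f_i(w)$ for all $w\in X$ and all $i\ge1$.

(b) $P$ contains every $w\in X$ with $F(w)<F(\hat x)-\frac\varepsilon2\mathbf 1$ and $c(w)<-2\sigma_c$.

Both hold initially and survive a decrease of $F(\hat x)$. So only the updates in Step 3 need to be checked, with $y^-$ as the center. In all cases of Step 2,

$$\langle g,z-y^+\rangle\ge0. \tag{4.5}$$

Suppose $P$ is updated, and let $w$ be as in (b) for the center $y^-$. If $i=0$, then $c(y^+)>-2\sigma_c>c(w)$. If $i\ge1$, then $f_i(y^+)\ge f_i(y^-)-\beta LD>f_i(w)$. In both cases (2.2) and (4.5) give $\langle g,z-w\rangle>0$, so $w$ remains in $P$.

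Suppose instead that $U_i$ is updated. Then we are in mode C, and $t^-\ge(1-\kappa)t^+$ is free. The point $\kappa\hat x+(1-\kappa)y^+$ lies between the old center $\hat x$ and $y^-$. Since $\langle g_i(y^-),d\rangle\le0$, convexity gives

$$f_i(y^-)\le f_i\big(\kappa\hat x+(1-\kappa)y^+\big)\le\kappa f_i(\hat x)+(1-\kappa)f_i(y^+).$$

Subtract $f_i(w)$ and use (a), the subgradient inequality and (4.5):

$$f_i(y^-)-f_i(w)\le\kappa U_i(w)+(1-\kappa)\langle g,z-w\rangle .$$

Thus (3.5) preserves (a). It also preserves concavity.

Suppose that (4.4) fails at some $w^*$. Every $w\in w^*+\beta(X-w^*)$ then satisfies the conditions in (b) for the center $\bar x$. By (a), it also has $U_i(w)\ge\varepsilon/2=\beta LD$ for all $i$. Hence $\int W\ge\beta^{n+ph}\Phi^0$, contrary to the stopping test.

It remains to count the calls. Neither update increases $W$, and both multiply it by at most $1/2$ on $\{w\mid\langle g,z-w\rangle\le0\}$. This set carries at least a third of $\int W$. So each iteration multiplies $\int W$ by at most $5/6$, and there are $O((n+ph)\ell)$ iterations.

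In the loop of Step 2, the quantity $\ln(t^+/t^-)$ starts below $\ell$ and is halved by every call. Since $t^+-t^-\le t^+\ln(t^+/t^-)$, an iteration makes at most

$$2+\big\lceil\log_2(\ell/\max\{\beta,\kappa\})\big\rceil$$

calls. This is $O(\ell)$ in mode P and $O(\log\ell)$ in mode C. Substituting the value of $p$ gives the two bounds. □

The quadratic convexification used in [4, 5] carries this result to weakly convex problems.

**Corollary 4.1.** *Suppose that all $f_i+\frac\eta2|\cdot|^2$ and $c+\frac\eta2|\cdot|^2$ are convex for a known $\eta>0$. Obtain $x^{k+1}$ by running mode C from $x^k$, with accuracy $\varepsilon_k\to0$ and constant $L+\eta D$, after adding $\frac\eta2|\cdot-x^k|^2$ to every function. Then $x^k\in S$ and $F(x^{k+1})\le F(x^k)$. Every accumulation point $\bar x$ satisfies*

$$\max\Big\{\max_i\big(f_i(w)-f_i(\bar x)\big),\ c(w)+2\sigma_c\Big\}+\frac\eta2|w-\bar x|^2\ge0\qquad\text{for all }w\in X .$$

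*In particular, if $\sigma_c=0$, then $\bar x$ is a stationary point of $H(\cdot,\bar x)$ on $X$.*

*Proof.* Theorem 4.3 gives feasibility and $f_i(x^{k+1})+\frac\eta2|x^{k+1}-x^k|^2\le f_i(x^k)$. As $f_i$ is bounded on $X$, it follows that $x^{k+1}-x^k\to0$. Now pass to the limit in (4.4) for the convexified functions, along a subsequence with $x^k\to\bar x$. □

**Remark:** For the common errors $E=R\mathbf 1$, the matched scalarizations are exactly the increasing transforms of $\max_ia_i$. Even unequal Chebyshev weights lead to case (ii) of Theorem 4.1. If only $f_1$ is inexact, the matched scalarization is the constraint method. If $\dim E\ge2$, no safe scalarization is matched. For convex objectives in the plane, every safe scalarization then costs $\Omega(\varepsilon^{-1/2})$ deterministic calls. For fixed $h$, VCPA returns an $\varepsilon$-weak Pareto point no worse than $x^0$ after $O(\ell\log\ell)$ calls. An ordinary weighted sum stays cheap by Lemma 4.1, but its minimizer may be worse than $x^0$ in some objective.

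## 5. Conclusions

The oracle and the improvement function of [5] fit each other in a precise sense. For convex objectives with exact subgradients and a common error in the values, the improvement function is, up to increasing transformations, the only safe scalarization of logarithmic cost. Its cost $O(n\ell)$ has the optimal order even for an exact oracle. When the errors are unrelated, avoiding scalarization reduces the cost in fixed dimension from polynomial to polylogarithmic in $1/\varepsilon$.

Compared with [6], VCPA needs no objective values. Compared with [8, 9], it allows nonsmooth objectives, never makes an objective worse, and has a polylogarithmic bound. It assumes convexity or pseudoconvexity, which [8] does not, and it does not aim at the fairness properties sought in [9].

Some questions remain open. The bounds of Theorem 4.3 exceed the lower bound $\Omega(n\ell)$ by a factor $\log\ell$ for convex problems with $h=O(n)$, and by a factor $\ell$ for pseudoconvex ones. I do not claim that the randomized exponent $1/4$ is sharp. The upper bounds assume exact subgradients and do not count the work of computing centroids.
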